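# Feature Noise Induces Loss Discrepancy Unless Groups Are Aligned

Claude

*Autonomous unpublished manuscript*

## Abstract

Khani and Liang (2020) showed that least squares can give two groups different losses even when all features carry the same noise. We determine how far this effect extends for Bayes-optimal predictors. For linear targets, we find all pairs of groups whose statistical loss discrepancy is zero under every additive noise. The three nontrivial discrepancies have three different answers: the groups must be identical, differ by an exponentially distributed shift, or be translates. These conditions remain necessary for nonlinear targets. Under mild regularity, groups at distance $\varepsilon$ from the relevant condition have discrepancy at least $\exp(-C/\varepsilon)$ under some noise, with $C$ independent of the dimension. An example shows that this order is optimal. Finally, although Gaussian noise can miss a difference between groups at every noise level, arbitrarily small perturbations of it reveal the difference.

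## 1 Introduction

A predictor can serve two groups unequally even if it has unlimited data on both and measures both equally well. Khani and Liang (2020) demonstrated this for linear regression with noisy features. Their formulas give the discrepancy in terms of the sizes, means and covariances of the groups, and the discrepancy is zero under every noise when these quantities match suitably.

Which groups remain protected when the predictor need not be linear? The Bayes-optimal predictor depends on the whole feature distribution through a ratio of convolutions, so there is no comparable moment formula. Moreover, different groups can have equal Bayes losses at every level of Gaussian noise (Lara Benitez, 2026). The model of Khani and Liang, however, allows any independent noise with mean zero. In that model the question has a complete answer.

Our first result is a classification (Propositions 1 and 2). Move the two groups toward each other along the difference of their means, by a fraction $\zeta$ of that difference. For a linear target, the discrepancy vanishes under all noise exactly when the moved groups have the same distribution. Depending on the discrepancy, $\zeta$ is $0$, $1$, or a standard exponential random variable.

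Our second result is quantitative. If the moved groups are at distance $\varepsilon$, some noise induces discrepancy at least $\exp(-C/\varepsilon)$, even for nonlinear targets (Proposition 3). We construct groups for which no noise induces more than $C\exp(-c/\varepsilon)$, although their counterfactual loss discrepancy can be of constant order (Proposition 4).

We then show that noise close to Gaussian suffices to produce a nonzero discrepancy. In fact, one fixed noise shape, varied only in scale, works for all unaligned groups whose target has a third moment (Proposition 5).

## 2 Setup

An individual has a group $g\in\{0,1\}$, latent features $z\in\mathbb R^d$, and a target $y=f(z)$, with $\mathbb E\|z\|^2+\mathbb Ey^2<\infty$. Let $\pi_g>0$ be the group probabilities. We write $z_g$ for a feature vector drawn from group $g$, and $\mathbb E_g$ for expectation within that group. The target is *linear* if $y=\beta\cdot z+\alpha$.

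We observe $x=z+u$, where the noise $u$ has mean zero and is independent of $(z,g)$. The prediction is $\hat y=\mathbb E[y\mid x]$ without group information ($o_{-g}$) and $\hat y=\mathbb E[y\mid x,g]$ with it ($o_{+g}$).

Throughout, $y$ is not almost surely constant. For $o_{+g}$ we require this within at least one group. We denote by $\mathcal U$ the set of smooth, compactly supported noise densities with mean zero.

### 2.1 Loss Discrepancy Notions

We use the losses $\ell_{\rm res}=y-\hat y$ and $\ell_{\rm sq}=(y-\hat y)^2$.

**Definition 1** (Khani and Liang, 2020). The *statistical loss discrepancy* is $\mathrm{SLD}(o,\ell)=|\mathbb E_1\ell-\mathbb E_0\ell|$. The *counterfactual loss discrepancy* is $\mathrm{CLD}(o,\ell)=\mathbb E|L_1-L_0|$, where $L_{g'}$ is the expected loss given $z$ when the predictor is told that the group is $g'$.

We always have $\mathrm{SLD}(o_{+g},\ell_{\rm res})=0$. The other three statistical discrepancies are Cases I, II and III of Table 1.

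### 2.2 Aligned Features

**Definition 2.** Let $v=\mathbb Ez_1-\mathbb Ez_0$. The *aligned features* are
$$\tilde z_0=z_0+\pi_1\zeta v,\qquad \tilde z_1=z_1-\pi_0\zeta v,$$
where $\zeta$ is independent of the features and is specified in Table 1. The *misalignment* is
$$\varepsilon=\sup_{\|\theta\|=1}W_1(\theta\cdot\tilde z_0,\ \theta\cdot\tilde z_1),$$
where $W_1$ is the Wasserstein distance. The groups are *aligned* if $\varepsilon=0$, that is, if $\tilde z_0\overset d=\tilde z_1$.

| Case | Discrepancy | $\zeta$ | Least squares compares | Bayes SLD is zero for all noise iff |
|---|---|---|---|---|
| I | $\mathrm{SLD}(o_{-g},\ell_{\rm res})$ | $0$ | means of $\tilde z_g$ | $z_0\overset d=z_1$ |
| II | $\mathrm{SLD}(o_{-g},\ell_{\rm sq})$ | $\mathrm{Exp}(1)$ | covariances of $\tilde z_g$ | $z_0+\pi_1\zeta v\overset d=z_1-\pi_0\zeta v$ |
| III | $\mathrm{SLD}(o_{+g},\ell_{\rm sq})$ | $1$ | covariances of $\tilde z_g$ | $z_0+v\overset d=z_1$ |

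*Table 1. Summary for linear targets.*

The fourth column restates the formulas of Khani and Liang. Let $\Delta\Sigma=\operatorname{Cov}z_1-\operatorname{Cov}z_0$. In terms of their noise-to-signal matrices $\Lambda$ and $\Lambda'$, the three least squares discrepancies are
$$|(\Lambda\beta)^\top v|,\qquad \big|(\Lambda\beta)^\top[\Delta\Sigma-(\pi_1-\pi_0)vv^\top]\Lambda\beta\big|,\qquad |(\Lambda'\beta)^\top\Delta\Sigma\,\Lambda'\beta|.$$
The matrices in the last two expressions are both instances of
$$\operatorname{Cov}\tilde z_1-\operatorname{Cov}\tilde z_0=\Delta\Sigma-(\pi_1-\pi_0)\operatorname{Var}(\zeta)\,vv^\top .$$

## 3 SLD for Bayes-Optimal Predictors

Least squares is thus sensitive to one moment of the aligned features. We now show that the Bayes-optimal predictor is sensitive to their entire distribution. Appendix A proves necessity in the next two propositions, and Appendix B proves sufficiency.

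### 3.1 Without Group Information

Consider two equally large groups with $y=z$, where $z_1$ is standard exponential and $z_0\overset d=-z_1$. Under symmetric noise their squared errors agree by symmetry. They also agree under every asymmetric noise.

The reason is that the difference of the two densities is a multiple of the derivative of the pooled density. The discrepancy is therefore the derivative of the pooled risk under a translation of the predictor, and this derivative is zero at the optimum. The following proposition shows that this is the only way for the squared errors to agree under all noise.

**Proposition 1.** *Consider $o_{-g}$, and let $\zeta\sim\mathrm{Exp}(1)$.*

1. *If $\mathrm{SLD}(o_{-g},\ell_{\rm res})=0$ for every noise in $\mathcal U$, then $z_0\overset d=z_1$.*
2. *If $\mathrm{SLD}(o_{-g},\ell_{\rm sq})=0$ for every noise in $\mathcal U$, then $z_0+\pi_1\zeta v\overset d=z_1-\pi_0\zeta v$.*

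*For a linear target, each condition conversely makes its discrepancy zero for every noise law.*

The second condition has many solutions. For any square-integrable $w$ independent of $\zeta$, one can take $z_1=w+\pi_1\zeta v$ and $z_0=w-\pi_0\zeta v$.

### 3.2 With Group Information

A predictor that sees $g$ can undo a translation between the groups. Every other difference produces a discrepancy under some noise.

**Proposition 2.** *If $\mathrm{SLD}(o_{+g},\ell_{\rm sq})=0$ for every noise in $\mathcal U$, then $z_1\overset d=z_0+v$. For a linear target, this condition conversely makes the discrepancy zero for every noise law.*

When $v\ne0$, no two of the three conditions hold together, as one sees from the characteristic functions near zero. So only identical groups are free of two of the discrepancies under all noise. In particular, giving the predictor the group label creates a squared-error discrepancy, under some noise, for the exponential groups of Section 3.1.

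## 4 Size of Loss Discrepancy

A uniform lower bound must exclude vanishing groups and nearly constant targets.

**Definition 3.** A population is *$B$-regular* if:

- $\pi_0,\pi_1\ge1/B$;
- $\mathbb E|y|^3\le B$, and $\mathbb E|\theta\cdot z|^3\le B$ for all unit vectors $\theta$;
- some frequency $c$ with $\|c\|\le B$ satisfies $|\mathbb E[(y-\mathbb Ey)e^{ic\cdot z}]|\ge1/B$.

In Case III, the expectations in the last condition are taken within one of the groups.

For a linear target with $\|\beta\|=1$, the last condition follows from a lower bound on the corresponding variance of $y$. It suffices to take $c$ to be a small multiple of $\beta$ and to enlarge $B$.

**Proposition 3.** *In each of the three cases, every $B$-regular population with misalignment $\varepsilon>0$ satisfies*
$$\sup_{u\in\mathcal U}\mathrm{SLD}\ \ge\ \exp(-C/\varepsilon),$$
*where $C$ depends only on $B$.*

The least squares formulas might suggest a bound polynomial in $\varepsilon$. To see that none exists, cut a smooth distribution into short intervals and assign them to the groups alternately.

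**Proposition 4.** *Let $y=z\in\mathbb R$ have density $1/(\pi\cosh z)$, and let $g=\mathbf 1\{\sin Kz>0\}$. There are absolute constants $B$ and $C$ such that, for all large $K$ and in all three cases:*

1. *The population is $B$-regular, and $\varepsilon\ge1/(2K)$.*
2. *Every noise law gives $\mathrm{SLD}\le Ce^{-\pi K/4}$.*

*Nevertheless, some noise with $|u|\le2$ gives $\mathrm{CLD}(o_{+g},\ell_{\rm res})\ge1/3$ and $\mathrm{CLD}(o_{+g},\ell_{\rm sq})\ge1$.*

The proofs are in Appendices A and C. For a large fixed $B$, the worst-case discrepancy guaranteed by misalignment at least $\varepsilon$ is therefore $\exp(-\Theta(1/\varepsilon))$ as $\varepsilon\to0$.

For least squares, $\mathrm{CLD}(o_{+g},\ell_{\rm res})$ and $\mathrm{SLD}(o_{-g},\ell_{\rm res})$ have almost the same formula. Proposition 4 shows that for Bayes-optimal predictors they can be exponentially far apart.

## 5 Noise Close to Gaussian

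Propositions 1 and 2 fail if only Gaussian noise is allowed. Split a standard Gaussian population with $y=z$ into two different groups with equal means and variances. The predictor without group information is linear at every Gaussian noise level, so the discrepancies in Cases I and II are zero. In Case III, a skewed law and its mirror image have equal losses at every level.

A small change to the noise removes these coincidences.

**Proposition 5.** *The following hold in each of the three cases.*

1. *Suppose the groups are not aligned, and let $\gamma$ be any nondegenerate centered Gaussian density. There is a $p\in\mathcal U$ such that the noise $(1-t)\gamma+tp$ gives $\mathrm{SLD}>0$ for all $t$ outside a discrete subset of $(0,1)$.*
2. *For every $d$, there is a noise $u_*$, arbitrarily close to $\mathcal N(0,I)$ in total variation, with the following property. For every unaligned population with $\mathbb E|y|^3<\infty$, some multiple $\sigma u_*$ with $\sigma>0$ gives $\mathrm{SLD}>0$.*

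For small $t$, the noise in the first part is smooth and strongly log-concave. The noise $u_*$ in the second part depends on neither the groups nor the target. See Appendix D for the proof.

## 6 Related Work and Discussion

The effect of noisy signals on groups goes back to the theory of statistical discrimination (Phelps, 1972). Chen et al. (2018) attribute discrepancy to bias, variance and noise. Liu et al. (2019) give lower bounds on the separation gap of calibrated Bayes scores, which are driven by differences in base rates. Our model and discrepancy notions are those of Khani and Liang (2020), who list nonlinear targets and predictors as future work. Our lower bound covers both, and applies even when the groups share any finite number of moments.

**Recovering a distribution from its Bayes risks.** Guo et al. (2011) conjectured that the minimum mean-square error at all Gaussian noise levels determines a real random variable up to translation and reflection. Ledoux (2016) and Mansanarez et al. (2023) proved special cases. Lara Benitez (2026) gave a heavy-tailed counterexample with finite variance, and also surveys and extends the positive results of Koide and Badalov.

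Proposition 5 supplies a noise shape for which uniqueness holds, up to translation alone, for all inputs with a third moment. Exchanging signal and noise connects Proposition 2 to the comparison of translation experiments (Torgersen, 1972). That theory compares risks over all loss functions, whereas we use only squared error. These works do not address Cases I and II, where two distributions share one predictor.

**Techniques.** Recovering a function up to translation from products of Fourier coefficients whose frequencies sum to zero is a classical idea (Adler and Konheim, 1962). It also underlies multi-reference alignment (Bandeira et al., 2020). Here these products are not observed, and the main work is to extract constraints on them from the discrepancy and to solve those constraints.

The doubling argument in Lemma 4 follows Hyers (1941), and Appendix B is an envelope argument. The example in Proposition 4 is inspired by the smoothing of lattice distributions (Micciancio and Regev, 2007).

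## 7 Conclusion and Future Work

For Bayes-optimal predictors and linear targets, equal feature noise induces statistical loss discrepancy for some noise law exactly when the groups are unaligned. The guaranteed size of the discrepancy is $\exp(-\Theta(1/\varepsilon))$.

Three limitations remain. First, the noise in Proposition 3 may have large variance, and Proposition 5 is only qualitative. The optimal rate for log-concave noise is open. Second, we prove sufficiency only for linear targets, and we do not classify when CLD vanishes.

Third, our noise may have dependent coordinates. This is necessary: noise with independent coordinates cannot detect groups that differ only in an independent, irrelevant feature. The classification for such noise would therefore be different.

## References

- Adler, R. L. and Konheim, A. G. (1962). A note on translation invariants. *Proc. Amer. Math. Soc.*, 13:425–428.
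- Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*.
- Chen, I., Johansson, F. D., and Sontag, D. (2018). Why is my classifier discriminatory? *NeurIPS*.
- Guo, D., Wu, Y., Shamai, S., and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*.
- Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci.*
- Khani, F. and Liang, P. (2020). Feature noise induces loss discrepancy across groups. *ICML*. arXiv:1911.09876.
- Lara Benitez, J. A. (2026). A counterexample to the MMSE conjecture. arXiv:2612.27963.
- Ledoux, M. (2016). Heat flow derivatives and minimum mean-square error in Gaussian noise. *IEEE Trans. Inf. Theory*.
- Liu, L. T., Simchowitz, M., and Hardt, M. (2019). The implicit fairness criterion of unconstrained learning. *ICML*.
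- Mansanarez, P., Poly, G., and Swan, Y. (2023). Derivatives of entropy and the MMSE conjecture. arXiv:2311.04831.
- Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*
- Phelps, E. S. (1972). The statistical theory of racism and sexism. *American Economic Review*.
- Torgersen, E. N. (1972). Comparison of translation experiments. *Ann. Math. Statist.*, 43:1383–1399.

## Appendix A: Proposition 3 and Necessity in Propositions 1 and 2

Let $s=1/\pi_1$ when $g=1$ and $s=-1/\pi_0$ when $g=0$. Let $\ell(t)=t$ in Case I and $\ell(t)=t^2$ otherwise. Then $\mathrm{SLD}=|D|$, where $D=\mathbb E[s\,\ell(y-\hat y)]$. Translating the noise does not change $D$.

Write $D(p)$ when the noise has density $p$, and put
$$\delta=\sup_{p\in\mathcal U}|D(p)|.$$
We may assume $\delta\le1$.

We prove the three statements together. For Proposition 3, the positive constants $C$ and $\kappa$ depend only on $B$. For Propositions 1 and 2 we have $\delta=0$, and constants may depend on the population. In that setting a frequency $c$ with nonzero covariance in Definition 3 exists, because $y$ is a nonconstant function of $z$.

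### A.1 Periodic noise

Let $k$ be a function of $z$ with values in the closed sector $|\arg|\le\pi/4$ and with $\mathbb E[(1+y^2)|k|]<\infty$. Define
$$F(k)=\mathbb E[s\,\ell(y-h)\,k].$$
Here $h=\mathbb E[yk]/\mathbb E[k]$ in Cases I and II, $h=\mathbb E[yk\mid g]/\mathbb E[k\mid g]$ in Case III, and $0/0=0$. The functional $F$ is positively homogeneous, and Bayes' rule gives
$$D(p)=\int F\big(p(x-\cdot)\big)\,dx. \tag{1}$$

**Lemma 1.** $|F(k)|\le C\,\mathbb E[(1+y^2)|k|]$.

*Proof.* The sector condition gives $|\mathbb Ek|\ge\mathbb E|k|/\sqrt2$. By Cauchy–Schwarz, $|h|^2\,\mathbb E|k|\le2\,\mathbb E[y^2|k|]$. Now use $|\ell(y-h)|\le1+2y^2+2|h|^2$. In Case III, argue within each group. ∎

Center $y$, doing so within each group in Case III. This leaves $F$ unchanged. Put $\bar s=sy-\mathbb E[sy]$. For $\|w\|_\infty\le1/2$, and up to terms affine in $w$, the value $F(1+w)$ equals
$$
\begin{aligned}
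\text{I:}\quad&-\frac{\mathbb E[yw]\,\mathbb E[sw]}{1+\mathbb Ew},\\
\text{II:}\quad&-\frac{2\,\mathbb E[yw]\,\mathbb E[\bar sw]}{1+\mathbb Ew}+\frac{\mathbb E[yw]^2\,\mathbb E[sw]}{(1+\mathbb Ew)^2},\\
\text{III:}\quad&-\frac{\mathbb E_1[yw]^2}{1+\mathbb E_1w}+\frac{\mathbb E_0[yw]^2}{1+\mathbb E_0w}.
\end{aligned}\tag{2}
$$
Expanding the denominators gives a uniformly convergent series $F(1+w)=\sum_nF_n(w)$, with $F_n$ homogeneous of degree $n$.

Let $\psi$ be a complex trigonometric polynomial, with arbitrary real frequencies, such that $\|\psi\|_\infty\le1/2$. The function $x\mapsto F(1+\psi(x-\cdot))$ is then a uniform limit of trigonometric polynomials. Denote its mean value by $\mathcal D(\psi)$.

**Lemma 2.** *If $\|\psi\|_\infty\le1/8$, then $|\mathcal D(\psi)|\le C\delta^\kappa$.*

*Proof.* First let $\psi$ be real with $\|\psi\|_\infty\le1/2$. Fix $\chi\in\mathcal U$ and consider the density
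$$p_L(u)=Z_L^{-1}L^{-d}\chi(u/L)(1+\psi(u)),\qquad Z_L\le3/2.$$
It belongs to $\mathcal U$ after a translation. By (1),
$$Z_LD(p_L)=\int F\big(\chi(t-\cdot/L)\,(1+\psi(Lt-\cdot))\big)\,dt.$$

For each $t$, the integrand minus $\chi(t)F(1+\psi(Lt-\cdot))$ tends to zero as $L\to\infty$. Indeed, if $\chi(t)>0$, the expectations defining the two terms differ by $o(1)$ and the denominators stay away from zero. If $\chi(t)=0$, use Lemma 1.

The difference is bounded by $C\,\mathbb E[(1+y^2)\chi(t-z/L)]+C\chi(t)$, which converges in $L^1(dt)$. So the integral of the difference tends to zero. By the Riemann–Lebesgue lemma,
$$\int\chi(t)F(1+\psi(Lt-\cdot))\,dt\to\mathcal D(\psi).$$
Hence $|\mathcal D(\psi)|\le3\delta/2$.

Now let $\psi$ be complex with $\|\psi\|_\infty\le1/8$. The function $\lambda\mapsto\mathcal D(\operatorname{Re}\psi+\lambda\operatorname{Im}\psi)$ is a uniform limit of polynomials on $|\lambda|\le3$. It is bounded by $C$ on this disc and by $3\delta/2$ on the real diameter. The two-constants theorem on the upper half-disc bounds its value at $i$ by $C^{1-\kappa}(3\delta/2)^\kappa$, where $\kappa$ is the harmonic measure of the diameter seen from $i$. ∎

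### A.2 Fourier identities

Define
$$\phi(a)=\mathbb Ee^{ia\cdot z},\quad M(a)=\mathbb E[ye^{ia\cdot z}],\quad N(a)=\mathbb E[se^{ia\cdot z}],\quad J(a)=\mathbb E[\bar se^{ia\cdot z}].$$
Let $\phi_g$ and $M_g$ be the versions within group $g$, so that $N=\phi_1-\phi_0$. Choose $r\in(0,1]$ with $1/r\le C$ such that the characteristic functions of $z_g$ and of $z_g-\mathbb Ez_g$ are within $1/10$ of $1$ on the ball of radius $r$.

Fix $K\ge\max(1,\|c\|)$. Write $X\approx Y$ if
$$|X-Y|\le e^{CK}\delta^\kappa,$$
with constants independent of $K$ and of the frequencies involved. The relation $X\approx0$ is preserved by sums of at most $e^{CK}$ terms, by factors of size at most $e^{CK}$, and by roots of fixed order. When $\delta=0$, the relation is equality.

A *basic list* is a list of frequencies
$$\tau=(a,\underbrace{-a/m,\dots,-a/m}_{m}),\qquad\|a\|\le K+1,\quad1\le m\le m_*:=\lceil(K+1)/r\rceil.$$
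Its entries sum to zero. For any list $\tau$ and formal variables $\xi,\eta$, define $T(\tau)$ by extracting a coefficient:
$$
\begin{aligned}
\text{I:}\quad&\Phi(\tau)=\prod_{a\in\tau}(\phi+\xi M+\eta N)(a),&&T=[\xi\eta]\Phi,\\
\text{II:}\quad&\Phi(\tau)=\prod_{a\in\tau}(\phi+\xi M+\eta N+\xi\eta J)(a),&&T=[\xi^2\eta]\Phi,\\
\text{III:}\quad&\Phi_g(\tau)=\prod_{a\in\tau}(\phi_g+\xi M_g)(a),&&T=[\xi^2](\Phi_1-\Phi_0).
\end{aligned}
$$
Concatenating lists multiplies these products. For lists of length $O(K)$, all coefficients of bounded degree are bounded by a polynomial in $K$.

**Lemma 3.** *If $\tau$ is a concatenation of at most six basic lists, then $T(\tau)\approx0$.*

*Proof.* The list has length $n$ with $2\le n\le CK$. It consists of at most twelve values $a_j$, with multiplicities $n_j$. Apply Lemma 2 to $\psi(u)=\sum_jt_je^{-ia_j\cdot u}$ with $|t_j|\le1/96$. By Cauchy's estimate, the coefficient of $\prod_jt_j^{n_j}$ in $\mathcal D(\psi)$ has modulus at most $C\,96^n\delta^\kappa$.

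Since $\sum_jn_ja_j=0$, the corresponding coefficient of $F(1+\psi(x-\cdot))$ does not depend on $x$. It equals $n!/\prod_jn_j!$ times the symmetric multilinear form of $F_n$, evaluated at $(e^{ia\cdot z})_{a\in\tau}$.

In Case II, (2) gives
$$F_n(w)=(-1)^{n-1}\Big(2\,\mathbb E[yw]\,\mathbb E[\bar sw](\mathbb Ew)^{n-2}+(n-2)\,\mathbb E[yw]^2\,\mathbb E[sw](\mathbb Ew)^{n-3}\Big).$$
The value of its multilinear form is $2(-1)^{n-1}T(\tau)/(n(n-1))$. The geometric series in (2) gives the same expression in Case III, and half of it in Case I. ∎

For a function $H$ and a list $\tau=(a_1,\dots,a_n)$, put
$$H[\tau]=\sum_jH(a_j)\prod_{l\ne j}\phi(a_l).$$

**Lemma 4.**

(a) *Suppose $|q(b)|\le C\|b\|^2$ for $\|b\|\le r$. If $\sum_{b\in\tau}q(b)\approx0$ for all basic lists of length two or three in this ball, then $q\approx0$ on the ball.*

(b) *Suppose $|H(b)-ib\cdot w|\le C\|b\|^2$ for $\|b\|\le r$, where $w\in\mathbb R^d$ and $\|w\|\le C$. If $H[\tau]\approx0$ for all basic lists, then $H(a)\approx i(a\cdot w)\phi(a)$ for $\|a\|\le K+1$.*

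*When $\delta=0$, both quadratic bounds may be weakened to $o(\|b\|)$.*

*Proof.* (a) The lists $(-b,b)$ and $(-b,b/2,b/2)$ give $|q(b)-2q(b/2)|\le\rho$ throughout the ball, for some $\rho\approx0$. Iterating,
$$|q(b)|\le2^j|q(2^{-j}b)|+2^j\rho\le C2^{-j}+2^j\rho.$$
The best choice of $j\ge0$ gives $|q(b)|\le C(\sqrt\rho+\rho)$. If $\rho=0$, let $j\to\infty$ in the first inequality, which needs only $q(b)=o(\|b\|)$.

(b) Subtracting $i(a\cdot w)\phi(a)$ from $H(a)$ does not change $H[\tau]$, because the frequencies sum to zero. We may therefore assume $w=0$. Part (a), applied to $H/\phi$, gives $H\approx0$ on the ball of radius $r$. For general $a$, set $b=-a/m_*$. Then
$$H(a)\phi(b)^{m_*}+m_*\phi(a)H(b)\phi(b)^{m_*-1}\approx0.$$
Since $H(b)\approx0$ and $|\phi(b)|^{m_*}\ge e^{-CK}$, we get $H(a)\approx0$. ∎

Both $M$ and $N$ satisfy the Taylor hypothesis in (b), with $w=\mathbb E[yz]$ and $w=v$ respectively. The quadratic bound for $M$ follows from Hölder's inequality and is the only use of third moments. Second moments suffice for the $o(\|b\|)$ version.

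### A.3 Solving the identities

Let $\tilde\phi_g$ be the characteristic function of $\tilde z_g$. We prove in each case that
$$\tilde\phi_1(a)\approx\tilde\phi_0(a)\qquad\text{for }\|a\|\le K. \tag{3}$$
Below, $\tau$ and $\tau'$ are basic lists.

**Case I.** Lemma 3, applied to $\tau$, $\tau'$ and their concatenation, gives
$$M[\tau]N[\tau']+M[\tau']N[\tau]\approx0.$$
Taking $\tau'=\tau$ shows that $M[\tau]N[\tau]\approx0$. Multiplying the display by $M[\tau]N[\tau']$ then shows that $M[\tau]N[\tau']\approx0$ for all pairs. Hence the smaller of $\sup_\tau|M[\tau]|$ and $\sup_\tau|N[\tau]|$ is $\approx0$.

Call the corresponding function $H$, and call the other one $G$. By Lemma 4, $H(a)\approx i(a\cdot w)\phi(a)$. Substituting this and using $\sum_ja_j=0$,
$$T(\tau)=\sum_{j\ne k}G(a_j)H(a_k)\prod_{l\ne j,k}\phi(a_l)\ \approx\ -i\sum_j(a_j\cdot w)G(a_j)\prod_{l\ne j}\phi(a_l).$$
The function $(a\cdot w)G(a)$ is $O(\|a\|^2)$. A second use of Lemma 4 gives $|(a\cdot w)G(a)|\le\rho$ for $\|a\|\le K+1$, where $\rho\approx0$.

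Suppose $w\ne0$, and let $\|a\|\le K$ and $0<t\le1$. One of the two points $a'=a\pm tw/\|w\|$ satisfies $|a'\cdot w|\ge t\|w\|$. Since $G$ is $C$-Lipschitz,
$$\|w\|\,|G(a)|\le\rho/t+Ct.$$
Optimizing over $t$ gives $\|w\|G(a)\approx0$, which also holds when $w=0$.

Consequently $H(a')G(a)\approx0$ whenever $\|a\|,\|a'\|\le K$. In particular, $M(c)N(a)\approx0$. Since $|M(c)|\ge1/C$, this proves (3).

**Case II.** Remove the constant term from $\Phi(\tau)$ and write the remainder as
$$X=A\xi+S\eta+U\xi^2+V\xi\eta+\cdots.$$
The omitted terms have degree at least three or are divisible by $\eta^2$. Note that $S=N[\tau]$. Use primes for the corresponding quantities of $\tau'$.

A product of at most three such remainders is a constant plus a linear combination, with bounded coefficients, of values of $\Phi$ on concatenated lists. Lemma 3 therefore applies to the $\xi^2\eta$ coefficients of $X^3$, $X^2X'$ and $XX'$:
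$$3A^2S\approx0,\qquad A^2S'+2AA'S\approx0,\qquad AV'+A'V+SU'+S'U\approx0.$$
The first relation gives $(AS)^2\approx0$, so $AS\approx0$. The second then gives $A^2S'\approx0$, so $AS'\approx0$ for all pairs of lists. Multiplying the third by $S$ leaves
$$S^2U'+SS'U\approx0.$$

Choose $\tau'=(c,-c)$, for which $U'=|M(c)|^2\ge1/C$. Taking $\tau=\tau'$ gives $S'\approx0$. Taking $\tau$ arbitrary then gives $S\approx0$. By Lemma 4, $N(a)\approx i(a\cdot v)\phi(a)$. This proves (3), because
$$\tilde\phi_1(a)-\tilde\phi_0(a)=\frac{\phi_1(a)}{1+i\pi_0a\cdot v}-\frac{\phi_0(a)}{1-i\pi_1a\cdot v}=\frac{N(a)-i(a\cdot v)\phi(a)}{(1+i\pi_0a\cdot v)(1-i\pi_1a\cdot v)}. \tag{4}$$

**Case III.** By symmetry, assume $|M_1(c)|\ge1/C$. Let $\tau'=(c,-c)$ and $R_g=\prod_{a\in\tau}\phi_g(a)$. Consider the polynomial
$$Q(X)=\sum_{j=3}^5\binom5j(X-R_0)^j(R_1-X)^{5-j}.$$
It has bounded coefficients and is divisible by $(X-R_0)^3$. By the binomial theorem, $Q(X)-(R_1-R_0)^5$ is divisible by $(X-R_1)^3$. Since $\xi$ divides $\Phi_g(\tau)-R_g$,
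$$Q(\Phi_0(\tau))\equiv0,\qquad Q(\Phi_1(\tau))\equiv(R_1-R_0)^5\pmod{\xi^3}.$$
Apply Lemma 3 to $\tau'$ followed by $0,\dots,5$ copies of $\tau$. This gives
$$|M_1(c)|^2(R_1-R_0)^5=[\xi^2]\big(\Phi_1(\tau')Q(\Phi_1(\tau))-\Phi_0(\tau')Q(\Phi_0(\tau))\big)\approx0.$$
Thus $R_1\approx R_0$ for every basic list.

Centering $z_g$ does not change $R_g$, so let $\phi_g$ now denote the centered characteristic functions. On the ball of radius $r$, put $q=\log\phi_1-\log\phi_0$, using principal logarithms. Then $|q(b)|\le C\|b\|^2$ and $|q(b)|<1/4$.

For basic lists of length two or three in this ball, we have $\exp(\sum q)\approx1$ and $|\sum q|<1$, and hence $\sum q\approx0$. Lemma 4(a) gives $\phi_1\approx\phi_0$ on the ball. For general $a$ and $b=-a/m_*$, it follows that
$$\phi_1(a)\phi_1(b)^{m_*}\approx\phi_0(a)\phi_0(b)^{m_*}\approx\phi_0(a)\phi_1(b)^{m_*}.$$
Dividing by $\phi_1(b)^{m_*}$ gives $\phi_1(a)\approx\phi_0(a)$. Since $\tilde z_g=z_g-\mathbb Ez_g+\mathbb Ez$, this proves (3).

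### A.4 From frequencies to distributions

If $\delta=0$, then (3) is an equality for every $K$, so the groups are aligned. This proves necessity in Propositions 1 and 2.

For Proposition 3, let $\rho\approx0$ bound the difference in (3), and fix a unit vector $\theta$. Let $\nu$ be an independent random variable with density proportional to $(\sin(t/4)/t)^4$. It has finite variance, and its characteristic function is supported in $[-1,1]$.

Adding $\nu/K$ moves each $\theta\cdot\tilde z_g$ by at most $C/K$ in $W_1$. By Fourier inversion, the two smoothed densities differ pointwise by at most $K\rho$. Integrate their difference against a $1$-Lipschitz function vanishing at zero. The interval $[-K,K]$ contributes at most $K^3\rho$, and its complement contributes at most $C/K$ by the second moment bound. Hence
$$\varepsilon\le C_1/K+e^{C_2K}\delta^\kappa.$$

Since $\varepsilon\le C$, we can choose $C_3\ge2C_1$, depending only on $B$, such that $K=C_3/\varepsilon\ge B$. Then $\delta^\kappa\ge(\varepsilon/2)e^{-C_2C_3/\varepsilon}$. As $\varepsilon/2\ge e^{-2/\varepsilon}$, we conclude that $\delta\ge e^{-C/\varepsilon}$. ∎

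## Appendix B: Sufficiency in Propositions 1 and 2

Let $y=\beta\cdot z+\alpha$, and suppose the groups are aligned. In Case I, the pair $(x,y)$ has the same law in both groups. In Case III, its two laws differ by the translation $(v,\beta\cdot v)$, so the Bayes risks agree.

In Case II, (4) gives $N=i(a\cdot v)\phi$. Since $\phi_0=\phi-\pi_1N$ and $\phi_1=\phi+\pi_0N$, we obtain
$$z\overset d=z_0+\pi_1\zeta v\overset d=z_1-\pi_0\zeta v.$$
For a Borel function $R\ge0$, put $G(t)=\mathbb ER(z+tv)$ and $G_g(t)=\mathbb ER(z_g+tv)$. Then
$$G(t)=\frac1{\pi_1}\int_t^\infty e^{-(t'-t)/\pi_1}G_0(t')\,dt'=\frac1{\pi_0}\int_{-\infty}^te^{-(t-t')/\pi_0}G_1(t')\,dt'. \tag{5}$$
In particular, $G(t)\le e^{|t|/\min_g\pi_g}G(0)$.

Let $P$ be the law of $z$. By the last bound, translations by $tv$ act boundedly on $L^1(P)$, locally uniformly in $t$. They also act continuously in $t$, because compactly supported continuous functions are dense. The law of $z_g$ is at most $P/\pi_g$, so $G_0$ and $G_1$ are continuous whenever $R\in L^1(P)$. Differentiating (5) gives
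$$G'=(G-G_0)/\pi_1=(G_1-G)/\pi_0.$$

Now fix a Borel version $h$ of the Bayes predictor, and take $R(z)=\mathbb E_u(\beta\cdot z+\alpha-h(z+u))^2$. Then $G(t)$ is the risk of the predictor $x\mapsto h(x+tv)-t\beta\cdot v$, so $G$ is minimized at $t=0$. Hence $G'(0)=0$, which gives $G_0(0)=G_1(0)$. ∎

## Appendix C: Proposition 4

Let $b(z)=1/(\pi\cosh z)$. Its characteristic function is $\operatorname{sech}(\pi a/2)$. By symmetry $\pi_0=\pi_1=1/2$, so $s=2\operatorname{sign}(\sin Kz)$.

**Misalignment.** The Fourier series of the square wave gives
$$v=\mathbb E[sz]=\frac8\pi\sum_{n\ge1\text{ odd}}\frac{\mathbb E[z\sin nKz]}n=O(e^{-\pi K/2}).$$
Both groups have the same absolute moments as $z$, and their means are $\pm v/2$. So the population is $B$-regular for an absolute $B$ when $K$ is large.

The $1$-Lipschitz test function $\sin(Kz)/K$ gives
$$W_1(z_0,z_1)\ge\frac2K\,\mathbb E\sin^2Kz=\frac{1-\operatorname{sech}\pi K}K.$$
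Alignment changes this distance by at most $|v|$. Thus $\varepsilon\ge1/(2K)$ for large $K$.

**Statistical discrepancy.** Let $\mu$ be any noise law, and put $s_\theta(u)=2\operatorname{sign}\sin(\theta-Ku)$. Define
$$\Gamma(x,\theta)=\int s_\theta(u)\,\ell(x-u-h)\,b(x-u)\,\mu(du).$$
Here $h$ is the average of $x-u$ with weights $b(x-u)\mu(du)$. In Case III, this average is taken separately on each level set of $s_\theta$, and null level sets are omitted. By Bayes' rule, $D=I(0)$, where
$$I(\theta)=\int\Gamma(x,Kx+\theta)\,dx.$$

For real $z$ and $|t|<\pi/2$, we have $\cosh(z+it)=\cosh z\cos t+i\sinh z\sin t$. Therefore
$$|\arg b(z+it)|\le|t|,\qquad|b(z+it)|\le b(z)/\cos t.$$
The denominators in $h$ thus have positive real part, and $\Gamma(\cdot,\theta)$ is holomorphic on $|\operatorname{Im}x|<\pi/2$.

On $|\operatorname{Im}x|\le\pi/4$, the proof of Lemma 1 gives
$$|\Gamma(x,\theta)|\le H(\operatorname{Re}x),\qquad H=C\,\big((1+z^2)b\big)*\mu.$$
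The function $H$ vanishes at infinity, and its integral is an absolute constant.

For fixed $\theta$ and almost every $x$, the set of $u$ with $\sin(Kx+\theta-Ku)=0$ is $\mu$-null, by Fubini's theorem. At each such $x$, the integrand of $I$ is continuous at $\theta$. (In Case III, a level set whose mass tends to zero has vanishing contribution, by the same bound.) So $I$ is continuous by dominated convergence.

The $n$th Fourier coefficient of $I$ is
$$\int\Gamma_n(x)e^{inKx}\,dx,\qquad\text{where}\quad\Gamma_n(x)=\frac1{2\pi}\int_0^{2\pi}\Gamma(x,\theta)e^{-in\theta}\,d\theta.$$
Adding $\pi$ to $\theta$ exchanges the groups and negates $\Gamma$, so $\Gamma_0=0$. For $n\ne0$, moving the contour to $\operatorname{Im}x=\operatorname{sign}(n)\pi/4$ bounds the coefficient by $Ce^{-\pi|n|K/4}$. Summing over $n$ gives $|D|\le Ce^{-\pi K/4}$.

**Counterfactual discrepancy.** Choose an odd multiple $A$ of $\pi/K$ in $[1,2]$. Let $u=2A/3$ with probability $1/3$, and $u=-A/3$ otherwise.

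Given $x$, the two possible values of $z$ differ by $A$, so they almost surely lie in different groups. The predictor returns the one in the group it is told. With the true label its loss is zero. With the other label, the residual is $-A$ with probability $1/3$ and $A$ otherwise. The two counterfactual discrepancies are therefore $A/3$ and $A^2$. ∎

## Appendix D: Proposition 5

We use two continuity estimates. First, if $|y|\le R$ with $R\ge1$, and $k,k'\ge0$, then
$$|F(k)-F(k')|\le CR^2\,\mathbb E|k-k'|. \tag{6}$$
To see this, differentiate along the segment $k_t$ from $k$ to $k'$. Then use $|h|\le R$ and $|dh/dt|\le2R\,\mathbb E|k-k'|/\mathbb Ek_t$, within each group in Case III.

Second, let $y'$ be $y$ clipped to $[-R,R]$. The residual is an orthogonal projection of the target. Replacing $y$ by $y'$ therefore changes $D$ by at most $C\|y-y'\|_2$, uniformly in the noise. The same holds for $F(1)$, which is the signed discrepancy when no features are observed. Together with (1) and (6), this shows that $D(p)$ is continuous in $p$ for the $L^1$ norm.

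**Part 1.** By Propositions 1 and 2, some $p\in\mathcal U$ has $D(p)\ne0$. By (1) and Lemma 1, the function $t\mapsto D((1-t)\gamma+tp)$ extends holomorphically to the region where $|\arg t|<\pi/4$ and $|\arg(1-t)|<\pi/4$. It tends to $D(p)$ as $t\uparrow1$. It is therefore not identically zero, and its zeros in $(0,1)$ are isolated.

**Part 2.** Let $p_1,p_2,\dots$ list a countable $L^1$-dense subset of $\mathcal U$, with each member repeated infinitely often, and let $V_k$ have density $p_k$. Take $w_1>0$ small and set $w_{k+1}=w_k^8$.

Let $u_*$ equal $V_k/\sigma_k$ with probability $w_k$, and let it be standard Gaussian with the remaining probability. Its total variation distance from the Gaussian is at most $2w_1$.

We choose the scales $\sigma_k$ inductively. Let $W_k$ be the density of $\sigma_ku_*$, conditioned on drawing the Gaussian or one of the first $k-1$ components. Take $\sigma_k$ so large that $\|V_k\|\le\sigma_k$ almost surely and
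$$\|\nabla W_k\|_1\le w_k^8,\qquad\|W_k\|_\infty\le w_k^{8(d+1)}.$$
None of these choices depends on the population.

Now fix a population with $\mathbb E|y|^3<\infty$ and a member $p$ of the dense set. Consider the indices $k$ with $p_k=p$, and abbreviate $w=w_k$ and $W=W_k$. Clip $y$ at $R=w^{-3}$. Since $\|y-y'\|_2^2\le\mathbb E|y|^3/R$, this changes each discrepancy by $O(w^{3/2})$.

By (6), each of the following steps then costs $O(R^2w^8)=O(w^2)$.

1. Replace the density of $\sigma_ku_*$ by $(1-w)W+wp$. Their $L^1$ distance is $O(w^8)$.
2. Replace $D((1-w)W+wp)$ by $(1-w)D(W)+wD(p)$. On $\|x\|\le w^{-8}$, the error in the integrand of (1) is $O(R^2\|W\|_\infty)$. Elsewhere it is $O(R^2\,\mathbb Ep(x-z))$, and $\mathbb P(\|z+V_k\|>w^{-8})=O(w^8)$.
3. Replace $D(W)$ by $F(1)$. Here we use $\int\mathbb E|W(x-z)-W(x)|\,dx\le\mathbb E\|z\|\,\|\nabla W\|_1$.

After undoing the clipping, the signed discrepancy under $\sigma_ku_*$ is
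$$(1-w_k)F(1)+w_kD(p)+O(w_k^{3/2}).$$
Suppose it is zero for every $k$. Letting $k\to\infty$ along the chosen indices gives $F(1)=0$, and dividing by $w_k$ then gives $D(p)=0$. By density and continuity, $D$ vanishes on all of $\mathcal U$. Propositions 1 and 2 now show that the groups are aligned. ∎
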